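# STABLE SYMMETRIC PIVOTING FOR SPARSE $M$-MATRICES AND THE LARGEST BOND OF A GRAPH

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Peña's test for nonsingular $M$-matrices controls the growth factor with $O(n^2)$ operations beyond dense Gaussian elimination. It is shown that no symmetric pivoting strategy has a comparable overhead for sparse matrices: any prescribed bound on the growth factor forces $\Omega(n^3)$ operations on some pentadiagonal $M$-matrices. More generally, for every connected sparsity graph of bounded degree, the size of the largest bond determines, within a factor $O(\log n)$, how many nonzero entries per pivot row symmetric pivoting needs in the worst case to keep the growth factor below a fixed polynomial in $n$. The lower bound holds for every finite growth factor.

## 1. INTRODUCTION AND NOTATION

A square matrix is a $Z$-matrix if it is real and none of its off-diagonal entries is positive. Such a matrix $M$ is a nonsingular $M$-matrix if $Mx>0$ for some $x>0$ or, equivalently, if Gaussian elimination (GE) finds only positive pivots (see Chapter 6 of [3]). The diagonal pivots may be taken in any order, and this freedom has two uses.

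The first use is to control the size of the entries. Ahac and Olesky [1] do so by choosing diagonally dominant columns. Peña [10] chooses diagonally dominant rows and obtains a test for nonsingular $M$-matrices with growth factor at most $n-1$. It needs $O(n^2)$ operations more than dense GE, and it can stop early when the remaining matrix is triangular or diagonally dominant by rows. The second use is to preserve sparsity. We study to what extent the two uses are compatible.

Throughout, $G$ is a connected graph on $V=\{1,\dots,n\}$, $n\ge2$, with maximal degree $\Delta$. A matrix $M=(m_{ij})$ is *supported on* $G$ if $m_{ij}=0$ whenever $i\ne j$ are not adjacent. It *has graph* $G$ if, in addition, $m_{ij}m_{ji}\neq0$ for every edge $ij$. A symmetric pivoting strategy produces an *ordering* of $V$, the order in which the indices are eliminated. We attach three numbers to an ordering, all in exact arithmetic.

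- Its *growth factor* is the largest modulus of an entry of $M$ or of a Schur complement formed during GE, divided by $\max|m_{ij}|$.
- Its *width* is the largest number of nonzero off-diagonal entries in a pivot row or a pivot column.
- Its *cost* is the number of multiplications. A step with $r$ such entries in the pivot row and $c$ in the pivot column costs $rc$.

If the growth factor is ignored, the least width for a nonsingular $M$-matrix with graph $G$ is the treewidth of $G$. Once the growth factor is restricted, a different parameter appears. Let us call $W\subset V$ a *side* if $W$ and $V\setminus W$ are nonempty and both induce connected subgraphs. The edges leaving a side form a *bond*, and we denote by $\beta$ the largest number of edges in a bond. Let $w_K(G)$ be the least $w$ such that every nonsingular $M$-matrix with graph $G$ has an ordering with growth factor at most $K$ and width at most $w$. With logarithms to base 2, our main result is

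$$\tag{1.1}\frac{\beta}{\Delta^2}\le w_K(G)\le\beta(1+2\log n)\qquad\text{whenever }\ 100\beta^2n^6(1+\log n)\le K<\infty .$$

Section 2 contains the lower bound. It implies that the overhead $O(n^2)$ of [10] cannot be carried over to sparse elimination by any choice of diagonal pivots, even with a much larger growth factor and with the stopping rules of [10]. The worst-case cost rises from $O(n)$ to $\Omega(n^3)$ for pentadiagonal matrices, and from $O(n^{3/2})$ to $\Omega(n^3)$ for the five-point grid. Section 3 proves the upper bound with a new pivoting strategy. The strategy of [10] does not suffice, since it can have width $n-1$ when $\beta=1$ (Example 3.4).

The closest work on the sparse version of the test is that of Azimzadeh [2], whose test takes linear time for matrices with boundedly many entries per row, under the hypothesis of weak diagonal dominance. For symmetric indefinite matrices, it is a familiar drawback of strategies such as that of [5] that they can destroy a band. Factorizations that are both sparse and stable are known for triadic symmetric matrices [7] and, with row exchanges, for trees [6]. Growth under arbitrary reorderings of general matrices is studied in [12]. On the combinatorial side, Briański, Joret and Seweryn [4] proved that the treewidth is at most $\beta$, and that the pathwidth of a 2-connected graph is at most $3\beta-2$. Their decompositions depend only on the graph and do not control the entries. We know of no earlier lower bound on the fill that covers all stable symmetric orderings of an $M$-matrix.

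Our lower bounds concern GE with symmetric pivoting applied to the given matrix, with stability measured by the growth factor as in [10]. They do not cover algorithms that rescale the matrix or use off-diagonal pivots.

## 2. LOWER BOUND FOR THE WIDTH AND THE COST

For $S\subset V$, let $M[S]$ be the principal submatrix on $S$ and $M/S$ its Schur complement, which is the matrix that remains when $S$ has been eliminated. We write $e$ for a vector of ones and $e_a$ for a coordinate vector. Principal submatrices and Schur complements of a nonsingular $M$-matrix $M$ are again nonsingular $M$-matrices. Expanding $M[S]^{-1}$ in the Jacobi series gives, for distinct $i,j\notin S$,

$$\tag{2.1}-(M/S)_{ij}=\sum\frac{|m_{v_0v_1}m_{v_1v_2}\cdots m_{v_{k-1}v_k}|}{m_{v_1v_1}\cdots m_{v_{k-1}v_{k-1}}}.$$

The sum runs over the walks $i=v_0,v_1,\dots,v_k=j$ of $G$ whose interior vertices lie in $S$. No cancellation occurs. Thus, if $M$ has graph $G$, the entry is nonzero exactly when such a walk exists, in agreement with the description of fill in [11].

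A *$q$-channel* of $G$ consists of disjoint nonempty sets of vertices $A=Y_0,Y_1,\dots,Y_\ell,Y_{\ell+1}=Z$, with $\ell\ge1$, that have the following properties. We put $Y:=Y_1\cup\dots\cup Y_\ell$.

- Each of $A$ and $Z$ induces a connected subgraph and has at least $q$ neighbors in $Y$.
- For $1\le k\le\ell$, every vertex of $Y_k$ has a neighbor in $Y_0\cup\dots\cup Y_{k-1}$ and a neighbor in $Y_{k+1}\cup\dots\cup Y_{\ell+1}$.

We construct a matrix for which eliminating a vertex of $Y$ produces a huge entry, unless $A$ or $Z$ has already been eliminated completely.

**Theorem 2.1.** *Let $G$ have a $q$-channel, with $q$ a positive integer, and let $K\ge1$. Then there is a nonsingular $M$-matrix $M$ with graph $G$ such that:*

(i) *Every ordering with growth factor at most $K$ has width at least $q$ and cost at least $q^3/3$.*

(ii) *Every Schur complement $M/S$ of order at least 2, including $M$ itself, is irreducible and has a negative row sum.*

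*Proof.* Let $\tau:=1/(16n^3K)$ and $\varepsilon:=(\tau/(2n))^{\ell+2}$. Let $L_A$ and $L_Z$ be the Laplacian matrices of the subgraphs induced by $A$ and $Z$. We define a matrix $N$ with graph $G$ as follows. We take
$$N[A]=L_A+\tau I,\qquad N[Z]=L_Z+\tau I,$$
and all other diagonal entries equal to $\tau$. If $i\in Y_k$ and $j\in Y_{k'}$ are adjacent and $k<k'$, the entry $(i,j)$ is $-1$. The remaining entries that correspond to edges are $-\varepsilon$. All entries of $N$ have modulus at most $n$.

Let $p_i:=(2n/\tau)^{\ell+1-k}$ for $i\in Y_k$, $0\le k\le \ell+1$, and $p_i:=1$ outside the channel. Since $p$ is constant on $A$ and on $Z$,
$$(Np)_i\ge\tau p_i-n\frac{\tau}{2n}p_i-(n-1)\varepsilon\Big(\frac{2n}{\tau}\Big)^{\ell+1}\ge\frac\tau2-\frac{(n-1)\tau}{2n}>0 .$$
So $N$ is a nonsingular $M$-matrix. We claim that

$$\tag{2.2}S\cap Y\ne\emptyset,\quad A\not\subset S,\quad Z\not\subset S\quad\Longrightarrow\quad\max_{i\ne j}|(N/S)_{ij}|\ge4nK .$$

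Take $y\in S\cap Y$. There is a path $a,y_1,\dots,y_m,z$ through $y$, with $a\in A$ and $z\in Z$, that visits sets $Y_k$ of strictly increasing index. Let $y_r,\dots,y_{r'}$ be the maximal run of consecutive vertices of $S\cap Y$ on this path that contains $y$. In (2.1) this run, with its entering and leaving edges, contributes a factor at least $1/\tau$.

If the vertex preceding the run is not in $S$, we call it $i$. Otherwise that vertex is $a$, and $T:=S\cap A$ is a nonempty proper subset of $A$. Consider the walks that start in $A\setminus T$, continue in $T$ and end at $a$. The column sums of $L_A[T]$ count neighbors in $A\setminus T$. Hence the total contribution of these walks, including the last divisor at $a$, is
$$e^TL_A[T]\,(L_A[T]+\tau I)^{-1}e_a=1-\tau\,e^T(L_A[T]+\tau I)^{-1}e_a .$$

A vector of Euclidean norm 1 supported on $T$ has a component of modulus at least $n^{-1/2}$. That vertex is joined to $A\setminus T$ by a path in $A$ with fewer than $n$ edges. The Cauchy–Schwarz inequality along this path shows that the least eigenvalue of $L_A[T]$ is at least $n^{-2}$. The above contribution is therefore at least $1-\tau n^3\ge1/2$, and some starting vertex $i\in A\setminus S$ contributes at least $1/(2n)$.

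We choose $j$ in the same way at the other end of the run. Concatenating the walks, we obtain $|(N/S)_{ij}|\ge1/(4n^2\tau)=4nK$, which is (2.2).

We now adjust $N$ to obtain (ii). Let $\lambda_0>0$ be its least real eigenvalue. Then $N-\lambda_0I$ is a singular irreducible $M$-matrix. By Theorem 4.16 of Chapter 6 of [3], it has rank $n-1$, it has positive right and left null vectors $u$ and $u'$, and its proper principal submatrices are nonsingular. Choose a diagonal matrix $D$, with diagonal entries in $[1,2]$, such that the components of $D^{-1}u$ are distinct.

Every Schur complement of $(N-\lambda_0I)D$ of order at least 2 has its kernel spanned by a restriction of $D^{-1}u$. Its vector of row sums is thus nonzero. That vector is orthogonal to a restriction of $u'>0$, so it has a negative component. By continuity, the same holds for the nonsingular $M$-matrix
$$M:=(N-\lambda I)D$$
if $\lambda\in(0,\lambda_0)$ is close enough to $\lambda_0$. Irreducibility follows from (2.1), and (ii) is proved.

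By (2.1), passing from $N$ to $M$ does not decrease the modulus of any off-diagonal entry of a Schur complement. So (2.2) holds for $M$, while $\max|m_{ij}|\le2n$. Consequently, an ordering with growth factor at most $K$ eliminates all of $A$ or all of $Z$ before any vertex of $Y$.

Suppose that it is $A$, the other case being analogous. When the last vertex of $A$ is the pivot, its row and its column have nonzero entries at $q$ neighbors of $A$ in $Y$. From then on, all entries between those $q$ vertices are nonzero. Thus the width is at least $q$, and the cost is at least $q^2+(q-1)^2+\dots+1\ge q^3/3$. $\square$

By (ii), none of the stopping rules of Algorithm 2.2 of [10] applies to $M$ before the last step, whatever the ordering. The matrix $M$ is close to singular, and it is badly scaled if $\ell$ is large. For $\ell=1$, however, the moduli of its nonzero off-diagonal entries lie between $(32n^4K)^{-3}$ and $2$.

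**Corollary 2.2.** *For each of the following patterns and each $K\ge1$, there is a nonsingular $M$-matrix of order $n$ with that pattern satisfying* (i) *and* (ii) *of Theorem 2.1:*

(a) *the pentadiagonal pattern, with $n\ge4$ and $q=\lfloor n/4\rfloor$;*

(b) *the band $|i-j|\le p$, with $p\ge3$ and $q=n-2\lceil n/p\rceil\ge1$;*

(c) *the five-point $k\times k$ grid, with $n=k^2\ge9$ and $q=(k-2)\lfloor(k-1)/2\rfloor$.*

*Proof.* (a) Let $A=\{1,3,\dots,2q-1\}$, let $Z$ consist of the other odd indices, and let $Y_j=\{2j\}$ for $1\le j\le n/2$.

(b) Let $A$ and $Z$ be the residue classes of 1 and 2 modulo $p$, and let $Y_1$ consist of all other indices.

(c) Let $A$ be the first column together with the points $(i,j)$ such that $i\equiv1\pmod4$ and $j<k$. Let $Z$ be the last column together with the points such that $i\equiv3\pmod 4$ and $j>1$. Let $Y_1$ consist of the points with $i$ even, $i<k$ and $1<j<k$. Each point of $Y_1$ has one vertical neighbor in $A$ and one in $Z$. $\square$

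The bandwidth in (a) cannot be reduced, because the natural ordering of a tridiagonal nonsingular $M$-matrix has growth factor 1. In (b), let $p\to\infty$ as slowly as we wish. The natural ordering costs at most $np^2$, whereas every ordering with growth factor at most $K$ costs $(1-o(1))n^3/3$, as much as for a full matrix. In (c) the cost is at least $(1-o(1))n^3/24$, compared with $O(n^{3/2})$ for nested dissection [8].

The next result proves the first inequality of (1.1). The numbering in its proof is a simple instance of the $st$-numberings of [9].

**Theorem 2.3.** *For every $K\ge1$ there is a nonsingular $M$-matrix with graph $G$ for which every ordering with growth factor at most $K$ has width at least $\beta/\Delta^2$.*

*Proof.* The width is always at least 1, so we may assume $\beta>\Delta$, which implies $\Delta\ge2$. By Theorem 2.1, it suffices to find a $\lceil\beta/\Delta^2\rceil$-channel.

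Let $X$ be a side whose bond has $\beta$ edges. Give each vertex of $X$ a weight equal to its number of edges in the bond. A spanning tree of $X$ has a vertex $c$ whose removal leaves only components of weight at most $\beta/2$. These components and the individual bond edges at $c$ divide the total weight $\beta$ into at most $\Delta$ parts. The heaviest part has weight at least $\beta/\Delta>1$, so it is a component. We call it $A$ and put $Z:=X\setminus A$. Both sets are connected and have weight at least $\beta/\Delta$. Hence each has at least $\beta/\Delta^2$ neighbors in $V\setminus X$.

In a spanning tree of $V\setminus X$, take the smallest subtree containing all neighbors of $X$, and let $Y$ be its vertex set. Every leaf is adjacent to $A$ or to $Z$. Root this subtree at a neighbor of $Z$. Mark a vertex if it or one of its descendants is adjacent to $A$; in particular, the root is marked. Direct each tree edge from child to parent if the child is marked, and from parent to child otherwise.

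A marked vertex is adjacent to $A$ or receives an edge from a child. It also sends an edge to its parent, unless it is the root, which is adjacent to $Z$. An unmarked vertex receives an edge from its parent. It also sends an edge to a child, unless it is a leaf, in which case it is adjacent to $Z$. An oriented tree has no directed cycle, so we can number $Y$ in such a way that all these edges go forward. The resulting singletons $Y_1,\dots,Y_\ell$ complete the channel. $\square$

## 3. A PIVOTING STRATEGY AND ITS GROWTH FACTOR

The following theorem gives the second inequality of (1.1). It needs no hypothesis on the degrees.

**Theorem 3.1.** *Every nonsingular $M$-matrix supported on $G$ has an ordering with width at most $\beta(1+2\log n)$ and growth factor at most $100\beta^2n^6(1+\log n)$.*

The ordering is built from the last pivot backwards. Given a side $W$ that is still to be ordered, we try to postpone one of its boundary vertices to the end of $W$. If no boundary vertex is suitable, we find two disjoint subsets of $W$, either of which can be postponed together with some of its neighbors. We postpone the smaller one and order it recursively. Each halving adds at most $2\beta$ to the width.

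Let us normalize $M$ so that $\max|m_{ij}|=1$, and put $C=(c_{ij}):=I-M$. Then $0\le c_{ij}\le1$ and $\rho(C)<1$ (Lemma 2.1 of Chapter 6 of [3]), so $M[S]^{-1}=\sum_{k\ge0}C[S]^k\ge I$. For $S\subset V$, let $\Gamma(S)$ be the set of vertices outside $S$ with a neighbor in $S$. For $v\in S$, let $d_S(v)$ be the number of neighbors of $v$ outside $S$, and let $\partial S:=\{v\in S:d_S(v)>0\}$.

A *network* is a triple $(W,\xi,\eta)$, where $W$ is a side and $\xi,\eta$ are vectors indexed by $W$ with

$$\tag{3.1}0\le\xi_v,\ \eta_v\le n\,d_W(v).$$

Thus $\xi$ and $\eta$ vanish outside $\partial W$, and each has sum at most $n\beta$. We give the arc $i\to j$ the weight $c_{ij}$ for $i,j\in W$, loops included. We adjoin a source $s$ and a sink $t$, with arcs $s\to v$ of weight $\eta_v$ and $v\to t$ of weight $\xi_v$. The weight of a walk is the product of the weights of its arcs.

For $S\subset W$, $i\in W\cup\{s\}$ and $j\in W\cup\{t\}$, let $\omega_S(i,j)$ be the total weight of the walks from $i$ to $j$ that have at least one arc and whose interior vertices lie in $S$. This quantity is finite and nondecreasing in $S$. For $i,j\in W\setminus S$ we have $(M/S)_{ij}=\delta_{ij}-\omega_S(i,j)$, and in particular $\omega_S(i,i)<1$.

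For a set $P\subset W$ of postponed vertices, define
$$\Psi(P):=\sum_{i\in P\cup\{s\}}\ \sum_{j\in P\cup\{t\}}\omega_{W\setminus P}(i,j),\qquad\Phi:=\Psi(\emptyset)=\eta^TM[W]^{-1}\xi .$$
If $v\in W\setminus P$ and $S=W\setminus(P\cup\{v\})$, then

$$\tag{3.2}\Psi(P\cup\{v\})\le\Psi(P)+1+\sum_{i\in P\cup\{s\}}\omega_S(i,v)+\sum_{j\in P\cup\{t\}}\omega_S(v,j).$$

Suppose that $x\ge0$ and $M[W]x\ge\xi$, and put $x_t:=1$ and $x_s:=\eta^Tx$. For $i\ne t$, the number $x_i$ is at least the sum, over the arcs $i\to j$, of the weight of the arc times $x_j$. Substituting this inequality into itself repeatedly at the vertices of $S$, we get

$$\tag{3.3}\sum_{j\in(W\setminus S)\cup\{t\}}\omega_S(i,j)\,x_j\le x_i,\qquad S\subset W,\quad i\in W\cup\{s\}.$$

To *transpose* a network is to replace $M$ by $M^T$ and to exchange $\xi$ with $\eta$ and $s$ with $t$. This reverses all walks and preserves $\Psi$.

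Finally, let
$$\varphi_0:=0,\qquad\varphi_{k+1}:=\Big(1+\frac2n\Big)\varphi_k+3n^2\beta,\qquad\Theta:=10n^3\beta .$$
Then $\varphi_k\le\frac32(\exp(2)-1)n^3\beta<\Theta$ for $k\le n$. A network is *admissible* if $\Phi\le\varphi_{n-|W|}$. In the next two lemmas, $(W,\xi,\eta)$ is admissible and $k:=n-|W|\ge 1$.

**Lemma 3.2.** *After transposing the network if necessary, one of the following holds:*

(a) *There is $v\in\partial W$ with $\Psi(\{v\})\le\varphi_{k+1}$.*

(b) *There are a side $U\subset W$, with $U\cap\partial W\ne\emptyset$ and $|U|\le|W|/2$, and a vector $x>0$ such that*
$$M[W]x\ge\xi,\qquad\eta^Tx\le\Phi+n^3,\qquad x<n\ \text{ on }\partial U,\qquad x\ge n\ \text{ on }R:=\Gamma(U)\cap W .$$

*Proof.* Let $y:=M[W]^{-T}(\eta+\theta e)$, with $\theta>0$ so small that $\xi^Ty\le\Phi+n^3$. Let $\chi$ be the indicator vector of $\{v\in W:y_v<n\}$, and put
$$x:=M[W]^{-1}(\xi+n\chi+\theta'e).$$
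We have $n\,\eta^TM[W]^{-1}\chi\le n\,y^T\chi<n^3$, so $\eta^Tx\le\Phi+n^3$ for small $\theta'>0$. Both vectors are positive, $M[W]x\ge\xi$ and $M[W]^Ty\ge\eta$. Since $x\ge n\chi$,

$$\tag{3.4}\max\{x_v,y_v\}\ge n\qquad\text{for all }v\in W.$$

These properties are symmetric under transposition, and we use no others.

Suppose first that some $v\in\partial W$ has $x_v\ge n$ and $y_v\ge n$. By (3.3) and its transpose, both $\omega_{W\setminus\{v\}}(s,v)$ and $\omega_{W\setminus\{v\}}(v,t)$ are at most $\Phi/n+n^2$. Then (3.2) gives (a).

Suppose next that $x<n$ on all of $\partial W$, and let $v$ maximize $x$ on $\partial W$. By (3.3) and (3.1),
$$\omega_{W\setminus\{v\}}(s,v)\le\frac{\eta^Tx}{x_v}\le n\beta,\qquad\omega_{W\setminus\{v\}}(v,t)\le x_v<n .$$
Again (3.2) gives (a). The case in which $y<n$ on all of $\partial W$ is symmetric.

In the remaining case there are $p,p'\in\partial W$ with $x_p<n$ and $y_{p'}<n$. Let $Q$ be the component containing $p$ of the subgraph induced by $\{v\in W:x_v<n\}$. Define $Q'$ in the same way from $p'$ and $y$. By (3.4), $Q\cap Q'=\emptyset$.

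Let $U$ be the complement in $V$ of the component of $G-Q$ that contains $V\setminus W$, and define $U'$ in the same way from $Q'$. The set $U$ consists of $Q$ and the other components of $G-Q$, each of which is adjacent to $Q$. Hence $U$ is a side, $p\in U\subset W$, and $\partial U\subset Q$. A vertex of $\Gamma(U)\cap W$ is adjacent to $Q$ without belonging to it, so $x\ge n$ there. The analogous statements hold for $U'$ and $y$.

The connected set $Q'\cup(V\setminus W)$ avoids $Q$, so $Q'\cap U=\emptyset$. Then the connected set $U\cup(V\setminus W)$ avoids $Q'$, so $U\cap U'=\emptyset$. One of $U,U'$ therefore has at most $|W|/2$ vertices, and (b) follows. $\square$

In case (b), walks may leave $U$ and return to it many times. The next lemma shows that, once suitable vertices of $R$ are postponed, these excursions are controlled by a new source and a new sink.

**Lemma 3.3.** *In case* (b) *there are distinct vertices $u_1,\dots,u_m\in R$, $m\ge0$, and an admissible network $(U,\xi^*,\eta^*)$, with walk sums $\omega^*$, that have the following properties. With $F_l:=\{u_1,\dots,u_l\}$ and $F:=F_m$,*

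$$\tag{3.5}\Psi(F_l)\le\varphi_{k+l}\quad(0\le l\le m),\qquad\Psi(U\cup F)\le\varphi_{k+m+|U|}.$$

*Moreover, if $T\subset U$, $S=(W\setminus(U\cup F))\cup T$ and $i,j\in U\setminus T$, then*

$$\tag{3.6}\sum_{h\in F\cup\{s\}}\omega_S(h,j)\le\omega^*_T(s,j),\qquad\sum_{h\in F\cup\{t\}}\omega_S(i,h)\le\omega^*_T(i,t),$$

$$\tag{3.7}\omega_S(i,j)\le\omega_T^*(i,j)+\omega^*_T(i,t)\,\omega^*_T(s,j).$$

*Proof.* For every $u\in R$, add an extra arc $s\to u$ of weight $1/x_u$, and denote the resulting walk sums by $\hat\omega$. Given $F_{l-1}$, put
$$z_l(u):=\sum_{h\in F_{l-1}\cup\{s\}}\hat\omega_{W\setminus F_{l-1}}(h,u),\qquad u\in R\setminus F_{l-1}.$$
If none of these numbers exceeds $n$, we stop, with $m=l-1$. Otherwise we choose $u_l$ maximizing $z_l$.

Let us bound the terms of (3.2) for $P=F_{l-1}$ and $v=u_l$. First, by (3.3),
$$\omega_{W\setminus F_l}(s,u_l)\le\eta^Tx/x_{u_l}\le\Phi/n+n^2.$$

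Second, let $r<l$. Splitting the walks counted by $z_r(u_l)$ at their last visit to $u_r$, when there is one, gives $z_r(u_r)\,\omega_{W\setminus F_l}(u_r,u_l)\le z_r(u_l)$. By the choice of $u_r$, it follows that $\omega_{W\setminus F_l}(u_r,u_l)\le1$.

Third, splitting walks at their last visit to $u_l$ gives
$$z_l(u_l)\sum_{j\in F_{l-1}\cup\{t\}}\omega_{W\setminus F_l}(u_l,j)\le\sum_{h\in F_{l-1}\cup\{s\}}\ \sum_{j\in F_{l-1}\cup\{t\}}\hat\omega_{W\setminus F_{l-1}}(h,j)\le\Psi(F_{l-1})+n .$$
For the last inequality, note that $x\ge1$ on $R\cup\{t\}$, so by (3.3) the walks beginning with any one extra arc contribute at most 1.

Since $z_l(u_l)>n$, these three bounds and (3.2) yield
$$\Psi(F_l)\le\Big(1+\frac1n\Big)\Psi(F_{l-1})+\frac\Phi n+n^2+l+1 .$$
As $\Phi\le\varphi_k$ and $l+1\le n$, the first part of (3.5) follows by induction on $l$.

Now define, for $v\in U$,
$$\xi_v^*:=\xi_v+\sum_{u\in R}c_{vu}x_u,\qquad\eta^*_v:=\eta_v+n\sum_{u\in R}c_{uv}.$$
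Both vectors vanish outside $\partial U$, and $\eta^*_v\le n\,d_U(v)$. Let $x_U$ be the restriction of $x$ to $U$. From $M[W]x\ge\xi$ we get $M[U]x_U\ge\xi^*$, and so $\xi^*\le M[U]^{-1}\xi^*\le x_U$. Since $x<n$ on $\partial U$, we conclude that $\xi^*\le ne$, that (3.1) holds for $(U,\xi^*,\eta^*)$, and that
$$(\eta^*)^TM[U]^{-1}\xi^*\le(\eta^*)^Tx_U\le n^2\beta\le\varphi_1 .$$
Thus the new network is admissible.

Consider a walk from $F\cup\{s\}$ to $j$ with interior in $S$, extra arcs allowed, and split it at its last vertex outside $U$. That vertex is $s$, or the initial vertex in $F$, or some $u\in R\setminus F$. In the last case, the possible initial parts have total weight at most $z_{m+1}(u)\le n$. By the definition of $\eta^*$,

$$\tag{3.8}\sum_{h\in F\cup\{s\}}\omega_S(h,j)+\sum_{u\in R\setminus F}\frac{\omega_S(u,j)}{x_u}\le\omega_T^*(s,j).$$

This contains the first inequality of (3.6).

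Next, split a walk from $i$ to $F\cup\{t\}$ at its first vertex outside $U$. That vertex is $t$ or some $u\in R$. If $u\in F$, the walk ends there, and $1\le x_u$. If $u\notin F$, the possible continuations have total weight at most $x_u$, by (3.3). The definition of $\xi^*$ now gives the second inequality of (3.6).

A walk from $i$ to $j$ either stays in $U$ or first leaves it at some $u\in R\setminus F$. By (3.8), the continuations from $u$ have total weight at most $x_u\,\omega_T^*(s,j)$. This proves (3.7).

Finally, we apply (3.6) and (3.7) with $T=\emptyset$ and obtain
$$\Psi(U\cup F)\le\Psi(F)+e^T\eta^*+e^T\xi^*+|U|^2+(e^T\xi^*)(e^T\eta^*).$$
Here $e^T\eta^*\le n\beta$ and $e^T\xi^*\le n|U|$. The right-hand side is therefore at most $\Psi(F)+3n^2\beta|U|\le\varphi_{k+m+|U|}$. $\square$

*Proof of Theorem 3.1.* We prove by induction on $|W|$ that every admissible network has an ordering of $W$ whose initial segments $S$, including $\emptyset$ and $W$, satisfy

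$$\tag{3.9}|\Gamma(S)|\le\beta(1+2\log|W|)$$

and, for all $i,j\in W\setminus S$,

$$\tag{3.10}\omega_S(s,j)\le\Theta,\qquad\omega_S(i,t)\le\Theta,\qquad\omega_S(i,j)\le\Theta^2(1+\log|W|).$$

This assertion is invariant under transposition, so we may apply Lemma 3.2. Put $P:=\{v\}$ in case (a) and $P:=U\cup F$ in case (b). In both cases $\Psi(P)\le\varphi_{k+|P|}<\Theta$, and the set $P\cup(V\setminus W)$ is connected.

It follows that every component $W'$ of $W\setminus P$ is a side. We equip it with the vectors
$$\xi'_i:=\xi_i+\sum_{h\in P}c_{ih},\qquad\eta'_i:=\eta_i+\sum_{h\in P}c_{hi}\qquad(i\in W').$$
They satisfy (3.1), and $(\eta')^TM[W']^{-1}\xi'\le\Psi(P)\le\varphi_{n-|W'|}$. So this network is admissible. We order $W$ as follows:

- (I) First come the components of $W\setminus P$, one after another and starting with a largest one. Each is ordered by the induction hypothesis.
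- (II.A) In case (a), the vertex $v$ comes last.
- (II.B) In case (b), next comes $U$, ordered by the induction hypothesis for $(U,\xi^*,\eta^*)$, and then $u_m,\dots,u_1$.

If $|W|=1$, case (a) holds, step (I) is empty, and no induction hypothesis is used.

Let us check (3.9). Let $P_0$ be the set of vertices of $P$ with a neighbor in $W\setminus P$. Then $|P_0|\le\beta$. This is clear in case (a). In case (b), assign to each vertex of $F$ an edge joining it to $U$, and to each vertex of $P_0\cap U$ an edge joining it to $W\setminus P$. These are distinct edges of the bond of $U$. Consequently, every union $O$ of components of $W\setminus P$ satisfies
$$|\Gamma(O)|\le|\Gamma(W)|+|P_0|\le2\beta.$$

If $S$ is contained in the first component, (3.9) follows from the induction hypothesis. If $S$ ends in a later component or in $U$, then $S=O\cup T$, where $T$ is an initial segment for an admissible network with at most $|W|/2$ vertices. Hence
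$$|\Gamma(S)|\le2\beta+\beta\big(1+2\log(|W|/2)\big)=\beta(1+2\log|W|).$$
If $S=W$, then $|\Gamma(S)|\le\beta$. If $S=W\setminus F_l$ in case (b), then $|\Gamma(S)|\le2\beta$ and $|W|\ge2$. So (3.9) always holds.

Let us check (3.10), first for $S\subset W\setminus P$. If both endpoints belong to $P\cup\{s,t\}$, the walk sum is at most $\Psi(P)$. If an endpoint lies in a component $W'$, then the interior of the walk lies in $S\cap W'$, which is an initial segment of $W'$. If the other endpoint is also in $W'$, the induction hypothesis applies directly. If it is in $P\cup\{s,t\}$, the sum is bounded by the corresponding sum from the source, or to the sink, of $(W',\xi',\eta')$, and so by $\Theta$. If it is in another component, the sum is zero.

Now let $S=(W\setminus P)\cup T$ in case (b), with $T$ an initial segment of $U$. Sums with both endpoints in $F\cup\{s,t\}$ are at most $\Psi(F)<\Theta$. Sums with exactly one endpoint in $U$ are at most $\Theta$, by (3.6) and the induction hypothesis. By (3.7), sums with both endpoints in $U$ are at most
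$$\Theta^2(1+\log|U|)+\Theta^2\le\Theta^2(1+\log|W|).$$
Lastly, for $S=W\setminus F_l$ all the sums are at most $\Psi(F_l)<\Theta$. This completes the induction.

To conclude, let $r$ be a leaf of a spanning tree of $G$. Put $W:=V\setminus\{r\}$, $\xi_i:=c_{ir}$ and $\eta_i:=c_{ri}$. This network is admissible, because $m_{rr}-\Phi=M/W>0$ implies $\Phi<1\le\varphi_1$. We order $W$ as above and place $r$ last.

The moduli of the off-diagonal entries of the Schur complements are walk sums bounded in (3.10), and the diagonal entries lie in $(0,1]$. So the growth factor is at most $\Theta^2(1+\log n)$. If $v$ is the pivot that follows $S$, then by (2.1) the nonzero off-diagonal entries of its row and column are indexed by vertices of $\Gamma(S\cup\{v\})$. The bound for the width follows from (3.9). $\square$

The construction solves linear systems with principal submatrices of $M$, and it presupposes that $M$ is a nonsingular $M$-matrix. It is therefore not a cheap test. Its role is to show that, for bounded degree, Theorem 2.3 cannot be improved on any graph by more than a factor $O(\log n)$. We do not know whether this factor is needed in (1.1), and we have not tried to minimize the exponent in the growth factor.

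The last example shows that the width in Theorem 3.1 cannot be reached by pivoting on diagonally dominant rows.

**Example 3.4.** Let $0<\varepsilon<1/(2n)$ and
$$M=\begin{pmatrix}1&-\varepsilon e^T\\-e&\tfrac12I_{n-1}\end{pmatrix}.$$
Its graph is a star, so $\beta=1$. If the first index is eliminated last, the pivots are $\frac12,\dots,\frac12$ and $1-2(n-1)\varepsilon>0$. Thus $M$ is a nonsingular $M$-matrix, and this ordering has width 1 and growth factor 1. On the other hand, only the first row of $M$ is diagonally dominant. The test of [10] must begin with it, and it obtains the full matrix $\frac12I_{n-1}-\varepsilon ee^T$. Its width is $n-1$.

## REFERENCES

[1] A. A. Ahac and D. D. Olesky, *A stable method for the LU factorization of M-matrices*, SIAM J. Algebraic Discrete Methods **7** (1986), 368–378.

[2] P. Azimzadeh, *A fast and stable test to check if a weakly diagonally dominant matrix is a nonsingular M-matrix*, Math. Comp. **88** (2019), 783–800.

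[3] A. Berman and R. J. Plemmons, *Nonnegative matrices in the mathematical sciences*, SIAM, Philadelphia, 1994.

[4] M. Briański, G. Joret and M. T. Seweryn, *Pathwidth vs cocircumference*, arXiv:2306.03621, 2023.

[5] J. R. Bunch and L. Kaufman, *Some stable methods for calculating inertia and solving symmetric linear systems*, Math. Comp. **31** (1977), 163–179.

[6] A. Druinsky and S. Toledo, *Factoring matrices with a tree-structured sparsity pattern*, Linear Algebra Appl. **435** (2011), 1099–1110.

[7] H.-R. Fang and D. P. O'Leary, *Stable factorizations of symmetric tridiagonal and triadic matrices*, SIAM J. Matrix Anal. Appl. **28** (2006), 576–595.

[8] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal. **10** (1973), 345–363.

[9] A. Lempel, S. Even and I. Cederbaum, *An algorithm for planarity testing of graphs*, Theory of Graphs (Rome, 1966), Gordon and Breach, New York, 1967, 215–232.

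[10] J. M. Peña, *A stable test to check if a matrix is a nonsingular M-matrix*, Math. Comp. **73** (2004), 1385–1392.

[11] D. J. Rose, R. E. Tarjan and G. S. Lueker, *Algorithmic aspects of vertex elimination on graphs*, SIAM J. Comput. **5** (1976), 266–283.

[12] R. Shah and J. Urschel, *Entry growth in Gaussian elimination*, arXiv:2608.19189, 2026.
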